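# LIKELIHOOD INFERENCE IN THE MULTIPLICATIVE CENSORING MODEL WITH FEW DIRECT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ products $Y_i=X_iU_i$ and $m$ further direct copies of $X$. The noise law is known, and the density of $\log U$ has a single singularity, of integer order $k$, as for $\beta(1,k)$ noise. We study the nonparametric maximum likelihood estimator of the distribution function of $X$ at a point near which $X$ has a continuous positive density. Its behaviour changes at $m\asymp n^{1/(2k+1)}$. Above this size, the estimator is asymptotically normal with rate $m^{-1/2}(m/n)^{1/(4k)}$ and optimal variance, and the likelihood ratio statistic converges to $\chi^2_1$. At and below this size, the rate is $n^{-1/(2k+1)}$, and both limits are described by an obstacle problem driven by a Brownian motion and a Poisson process. When the Mellin transform of $U$ is the reciprocal of a polynomial, which covers $\beta(r,k)$ laws and their products, the results hold for $m\le n^\tau$ with any $\tau<1$. For a general class of noise laws of order $k\ge2$, they hold for $\tau<(k-1)/(2k-1)$, a range which contains the transition, provided that $\log Y$ has moments of all orders.

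**Keywords.** Likelihood ratio. Lower bounds. Maximum likelihood. Multiplicative censoring. Phase transition.

**MSC 2020.** 62G05, 62G15, 62G20.

## 1. Introduction

Let $(X_i)$ and $(U_i)$ be two independent sequences of *i.i.d.* positive random variables. The law of $U_1$ is known, that of $X_1$ is not, and the data are
$$Y_i=X_iU_i,\quad i=1,\dots,n,\qquad\text{and}\qquad X_{n+1},\dots,X_{n+m}.\tag{1}$$

For uniform $U_i$, this is the multiplicative censoring model of Vardi (1989). Its literature has two branches. In the first one, the direct observations form a positive proportion of the data. Vardi and Zhang (1992) prove that the nonparametric maximum likelihood estimator (NPMLE) is then $\sqrt n$-consistent, normal and efficient, and Asgharian *et al.* (2012) study its kernel smoothing. For other noise laws, Bickel and Ritov (1993) build efficient sieve estimators and van der Vaart (1994) treats the NPMLE.

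In the second branch, $m=0$ and the problem is ill-posed. Belomestny, Comte and Genon-Catalot (2016, 2017) consider $\beta(1,k)$ noise. They point out that the likelihood theory above requires the direct sample, and they turn to Laguerre projections. Mellin methods for general noise are developed in Belomestny and Goldenshluger (2020) and Brenner Miguel *et al.* (2021). With $\beta(1,k)$ noise and $m=0$, the NPMLE is that of a $k$-monotone density. Its limit law is due to Prakasa Rao (1969) for $k=1$ and to Groeneboom *et al.* (2001) for $k=2$. For $k\ge3$, Balabdaoui and Wellner (2007) derive it from a conjecture on splines, which Balabdaoui *et al.* (2013) disproved.

The present paper concerns the range between these branches, and asks how many direct observations are needed to recover regular likelihood inference. For a noise of order $k$, the critical number is $n^{1/(2k+1)}$. Above it, the NPMLE is normal and efficient, and Wilks' theorem holds. This yields confidence intervals with no bandwidth and no variance estimate. Moreover, the two samples together give a faster rate than either sample allows alone. For instance, with $\beta(1,2)$ noise and $m=n^{2/5}$, each sample alone gives $n^{-1/5}$, while the NPMLE converges at rate $n^{-11/40}$. At and below the critical number, we identify the limits of the estimator and of the likelihood ratio. After normalization, they depend only on $k$ and on one intensity parameter. The case $m=0$ is included.

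These results require a continuous positive density near the point of estimation and a bound $m\le n^\tau$. For $\beta(1,k)$ noise, and for the $\beta(r,k)$ laws and products of uniforms proposed as extensions by Belomestny *et al.* (2016), any $\tau<1$ is allowed and no tail condition is needed. For the general noise laws of Section 2.2, we need $k\ge2$, a smaller $\tau$ and logarithmic moments.

The proof reads the likelihood equations as a differential system and shows that its normalized error contracts when the window is halved. This scheme is borrowed from elliptic regularity and from energy methods for free boundaries (Giaquinta (1983), Antontsev *et al.* (2002)). The limit is then identified by tightness and uniqueness, as in Groeneboom *et al.* (2001). A transition between normal and Chernoff limits with a different cause, namely a grid of inspection times, appears in Tang *et al.* (2012).

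Section 2 gives the assumptions and the likelihood equations. Section 3 contains the limit theorems and the lower bounds. Section 4 gathers some remarks. Proofs are in Section 5, and standard estimates are recalled in the Appendix.

## 2. The maximum likelihood estimator

**2.1. Likelihood.** Distribution functions and likelihood ratios are preserved by an increasing change of variable, so we work on the logarithmic scale. Let $F$ be the distribution function of $\log X_1$ and $q$ the density of $\log U_1$. For a distribution $G$ on $\mathbb R$, set $g_G(y)=\int q(y-x)\,dG(x)$. Then $\log Y_1$ has density $g=g_F$, and we write $P$ for its distribution function. Let $P_n$ and $F_m$ be the empirical distribution functions of the logarithms of the two samples in (1), with $F_0=F$. Vardi's log-likelihood is, up to a constant,
$$\ell(G)=m\int\log G\{x\}\,dF_m(x)+n\int\log g_G\,dP_n,\tag{2}$$
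the first term being absent if $m=0$. The NPMLE $\hat F$ is any measurable maximizer of $\ell$. We fix $x_0\in\mathbb R$. The likelihood ratio statistic for the hypothesis $F(x_0)=p$ is
$$R_n(p)=2\Big[\sup_G\ell(G)-\sup_{G(x_0)=p}\ell(G)\Big].$$

**2.2. Assumptions.**

**(A1)** For some $a\in(0,1]$, $F$ has a continuous positive density $f$ on $I=[x_0-4a,x_0+4a]$.

**(A2)** The density $q$ is $C^\infty$ on $\mathbb R\setminus\{0\}$, its Fourier transform has no real zero, and for all $j\ge0$ and $\eta>0$,
$$|q^{(j)}(y)|\le C_{j,\eta}\int_{y-\eta}^{y+\eta}q,\qquad y\ne0.\tag{3}$$
For some integer $k\ge1$, the first of $q,q',q'',\dots$ to have a jump at $0$ is $q^{(k-1)}$.

We call $k$ the *order* of the noise and denote this jump by $1/\alpha$. If $k=1$, we take $q(0)=\max(q(0-),q(0+))$. We always assume (A1), (A2) and one of the following.

**Case I.** $1/\mathbb E(U_1^{it})$ is a polynomial in $t$ of degree $k\ge1$, and $m\le n^\tau$ for some $\tau<1$.

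**Case II.** $k\ge2$, $\log Y_1$ has moments of all orders, and $m\le n^\tau$ for some $\tau<(k-1)/(2k-1)$.

In Case I, (A2) holds automatically (see the Appendix). This case contains the $\beta(r,k)$ laws for all $r>0$, since then $\mathbb E(U_1^s)=\prod_{j<k}(r+j)/(r+j+s)$. It is stable under independent products. For $\beta(1,k)$ noise, $|\alpha|=1/k!$. The noise laws of Case II include every density $\varpi(u)u^{r-1}(1-u)^{k-1}$ on $(0,1)$ with $\varpi$ smooth and positive on $[0,1]$ and $\mathbb E(U_1^{it})\ne0$ for all real $t$.

By (3), all the derivatives of $q$ on $\mathbb R\setminus\{0\}$ are bounded, integrable and vanish at infinity. In particular, $q$ has bounded variation. Set $I_1=[x_0-a,x_0+a]$. By (A1),
$$\int_{y-x-3a}^{y-x+3a}q\le Cg(y),\qquad x\in I_1,\ y\in\mathbb R,\tag{4}$$
and $g$ is continuous and positive on $I_1$. We write $f_0=f(x_0)$ and $g_0=g(x_0)$.

**2.3. Preliminary properties.** To treat the estimator and the likelihood ratio together, we introduce a Lagrange multiplier $\nu$. Let $\varphi=\mathbf 1_{(-\infty,x_0]}$ if $\nu\ge0$ and $\varphi=\mathbf 1_{(-\infty,x_0)}$ if $\nu<0$.

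**Proposition 2.1.** *If $|\nu|<n$, the criterion $\ell(G)+\nu\int\varphi\,dG$ has a maximizer. For any maximizer $\hat F_\nu$, put $\hat g=g_{\hat F_\nu}$, $\hat p=\int\varphi\,d\hat F_\nu$ and*
$$w(x)=n-n\int\frac{q(y-x)}{\hat g(y)}\,dP_n(y),\qquad D=m+w+\nu(\hat p-\varphi).\tag{5}$$
*Then*
$$D\ge0\ \text{ on }\mathbb R,\qquad D\,d\hat F_\nu=m\,dF_m.\tag{6}$$

**Proposition 2.2.** *If $m+|\nu|=o(n)$, then almost surely $\hat F_\nu\to F$ weakly, $\hat g\to g$ uniformly on $I_1$, and $\int_I(D/n)^2\,dx\to0$.*

## 3. Rates of convergence and limit laws

**3.1. Scales and limit problem.** Set
$$h=\Big(\frac{\alpha^2g_0}{nf_0^2}\Big)^{1/(2k+1)},\qquad\lambda_n=mf_0h.$$
Thus $\lambda_n$ is, asymptotically, the mean number of direct observations in a window of length $h$. We assume that $\lambda_n\to\lambda\in[0,\infty]$, which always holds along subsequences. Define a window $b$ and a rate $s_n$ by
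$$\begin{cases}b=h,\quad s_n=f_0h,&\text{if }\lambda<\infty,\\[4pt] b=\Big(\dfrac{\alpha^2g_0\,m}{f_0\,n}\Big)^{1/(2k)},\quad s_n=\Big(\dfrac{f_0b}{m}\Big)^{1/2},&\text{if }\lambda=\infty.\end{cases}\tag{7}$$
In both situations $b=O(n^{-c})$ for some $c>0$, and
$$n\,s_n^2\,b^{2k-1}=\alpha^2g_0.\tag{8}$$

Let $\lambda<\infty$. Let $W$ be a two-sided Brownian motion and $\Pi$ an independent Poisson process on $\mathbb R$ with intensity $\lambda$. For $z\in\mathbb R$, set $\varphi_z=\mathbf 1_{(-\infty,0]}$ if $z\ge0$ and $\varphi_z=\mathbf 1_{(-\infty,0)}$ if $z<0$. We look for $S\in\mathbb L^2_{loc}(\mathbb R)$, a nonnegative Radon measure $M$ and a function $H$, with $H+z\varphi_z$ continuous, such that
$$S^{(k)}=dM-dt,\qquad(-1)^k(H+z\varphi_z)^{(k)}=S\,dt-dW,\qquad H\ge0,\qquad H\,dM=d\Pi.\tag{9}$$
Derivatives are taken in the sense of distributions. A random solution is called *tight* if the variables $\int_{t-1}^{t+1}(S^2+H^2)$, $t\in\mathbb R$, form a tight family.

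**Proposition 3.1.** *For all $k\ge1$, $\lambda\in[0,\infty)$ and $z\in\mathbb R$, system (9) has a tight solution. It is almost surely unique and is a measurable function of $(W,\Pi)$. Let $Z^z$ be the right-continuous version of $S^{(k-1)}$. The process $Z^0$ is stationary and is not Gaussian.*

**3.2. The estimator.** Let
$$v_k=\frac1{2\pi}\int_{\mathbb R}\frac{\xi^{2k-2}}{1+\xi^{2k}}\,d\xi=\frac1{2k\sin(\pi/2k)}.$$

**Theorem 3.1.** *Assume (A1), (A2), and Case I or Case II. Let $Z_n(t)=(\hat F-F)(x_0+bt)/s_n$.*

*(i) If $\lambda=\infty$, that is, $m/n^{1/(2k+1)}\to\infty$, then $Z_n$ converges in law, locally uniformly, to the centred stationary Gaussian process with spectral density $\xi^{2k-2}/[2\pi(1+\xi^{2k})]$. In particular,*
$$\frac{\hat F(x_0)-F(x_0)}{s_n}\xrightarrow{d}\mathcal N(0,v_k).$$

*(ii) If $\lambda<\infty$, the finite-dimensional laws of $Z_n$ converge to those of $Z^0$.*

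In (i), $s_n$ is negligible with respect to both $m^{-1/2}$ and $n^{-1/(2k+1)}$. For $\beta(1,k)$ noise, at the point $x=e^{x_0}$ of the original scale, the asymptotic variance is
$$v_ks_n^2=\frac{x f_X(x)}{2km\sin(\pi/2k)}\Big(\frac{m\,f_Y(x)}{n\,(k!)^2f_X(x)}\Big)^{1/(2k)},$$
where $f_X$ and $f_Y$ are the densities of $X_1$ and $Y_1$.

**3.3. The likelihood ratio.** For $\lambda<\infty$, put $\zeta(z)=Z^z(0)$ if $z\ge0$ and $\zeta(z)=Z^z(0-)$ if $z<0$.

**Theorem 3.2.** *Assume (A1), (A2), and Case I or Case II.*

*(i) If $m/n^{1/(2k+1)}\to\infty$, then $R_n(F(x_0))\xrightarrow{d}\chi^2_1$.*

*(ii) If $\lambda<\infty$, then almost surely $\zeta$ is nondecreasing on $\mathbb Q$ and tends to $\pm\infty$ at $\pm\infty$. Extending it monotonically to $\mathbb R$, we have*
$$R_n(F(x_0))\xrightarrow{d}-2\min_{z\in\mathbb R}\int_0^z\zeta(z')\,dz',$$
*whose law depends on $(k,\lambda)$ only.*

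The function $p\mapsto R_n(p)$ is convex. Hence, under (i), $\{p:R_n(p)\le c\}$ is a confidence interval for $F(x_0)$ with asymptotic coverage $\mathbb P(\chi_1^2\le c)$.

**3.4. Lower bounds.** Let $\mathcal F_\eta$ be the set of distributions which coincide with $F$ outside $I$ and have on $I$ a continuous density within $\eta$ of $f$ in supremum norm. Below, infima are taken over all estimators based on (1).

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, for every $\eta>0$ there is $c>0$ such that*
$$\liminf_n\ \inf_{\tilde p}\ \sup_{G\in\mathcal F_\eta}\mathbb P_G\big(|\tilde p-G(x_0)|>cs_n\big)>0.$$
*If $\lambda=\infty$, then for every $c>0$ the left-hand side is at least $\mathbb P(|\mathcal N(0,v_k)|>c)$.*

So the rate of the NPMLE cannot be improved in either regime. Above the critical size, its variance cannot be improved either.

## 4. Extensions and concluding remarks

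On the logarithmic scale, (1) is additive deconvolution with a few error-free observations. The theorems therefore apply to Laplace errors ($k=2$) and to Erlang errors, which belong to Case I.

For $\lambda=z=0$, the equations (9) are, up to scaling, those of the limit process in Balabdaoui and Wellner (2007), with tightness replacing their conditions at infinity. The laws in Theorem 3.2(ii) play the role of the limit found by Banerjee and Wellner (2001) for monotone functions. We do not prove that they differ from $\chi^2_1$. The change of regime is established for the rate and for the limit process.

The bound $m\le n^\tau$ is used to forget the initial error in the iteration of Lemma 5.3. In Case II it also serves to control the nonlocal terms. Sizes such as $m=n/\log n$ are not covered, nor are noise laws of fractional or infinite order.

## 5. Proofs

We write $\|\cdot\|_{j,J}$ for the $\mathbb L^2$-Sobolev norm of order $j$ on a set $J$, and $|\cdot|_\infty$ for the supremum norm on the interval under consideration.

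**5.1. Proof of Proposition 2.1.** The argument is the usual one for mixtures (Lindsay (1983)). The exponential of the criterion is a product of bounded nonnegative upper semicontinuous functions on the compact set of probabilities on $[-\infty,\infty]$, where $q(\pm\infty)=0$. It is not identically zero, so it has a positive maximum. Differentiating at a maximizer in the direction of the Dirac mass at $x$ gives
$$D(x)\ge mF_m\{x\}/\hat F_\nu\{x\},$$
with $0/0=0$. Both sides have $\hat F_\nu$-integral $m$. They are thus equal $\hat F_\nu$-almost everywhere, which is (6). As $D(\pm\infty)>0$, there is no mass at infinity. □

**5.2. Proof of Proposition 2.2.** We follow the method of Jewell (1982). By (5) and (6),
$$0\le\frac1n\int D\,dF=1-\int\frac g{\hat g}\,dP_n+\frac{m+\nu(\hat p-F(x_0))}n.\tag{10}$$
Work on the event where $P_n\to P$ uniformly, and along a subsequence such that $\hat F_\nu\to\tilde F$ vaguely. Then $\hat g\to\tilde g=g_{\tilde F}$ almost everywhere. For $\eta>0$, the functions $g/(\hat g+\eta)$ have uniformly bounded variation, so their $P_n$-integrals tend to $\int g^2/(\tilde g+\eta)$. Letting $\eta\to0$ and using the Cauchy–Schwarz inequality,
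$$1\le\int\frac{g^2}{\tilde g}\int\tilde g\le\int\frac{g^2}{\tilde g}\le\liminf\int\frac g{\hat g}\,dP_n\le\limsup\int\frac g{\hat g}\,dP_n\le1.$$
Hence $\tilde g=g$, and $\tilde F=F$ because the Fourier transform of $q$ has no zero. Since $q$ is continuous off $0$ and $F$ has no atom in $I$, we get $\hat g(y_n)\to g(y)$ whenever $y_n\to y\in I_1$. Finally, (10) tends to $0$ and $0\le D/n\le2$ for large $n$, which gives the last claim by (A1). □

**5.3. Proof of Proposition 3.1 and Theorem 3.1.**

*5.3.1. Main steps.* Fix $z\in\mathbb R$ and take $\nu=z/s_n$. By (8), $ns_n^2\to\infty$, so $\nu=o(\sqrt n)$. In this section $\hat F$ stands for $\hat F_\nu$, and $\hat P$ is the distribution function with density $\hat g$. Put $\epsilon=s_n/(f_0b)$. Then $\epsilon^{-2}\asymp nb^{2k+1}$. We have $\epsilon=1$ if $\lambda<\infty$, and $\epsilon=(mf_0b)^{-1/2}\to0$ if $\lambda=\infty$.

First, the likelihood equations are put in local form.

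**Lemma 5.1.** *There are an operator $L=\sum_{j=0}^k\alpha_j\partial^j$ with constant coefficients, $\alpha_k=\alpha$, with adjoint $L^*$, and random functions $u,\gamma,e_1,e_2,e_3$ such that, on $I_1$ and with probability tending to one,*
$$Lu=d(\hat F-F)+e_1\,dx,\qquad L^*w=n(\gamma u+e_2)\,dx-\frac n{\hat g}\,d(P_n-P),\tag{11}$$
$$\hat F-F=\sum_{j=1}^k\alpha_ju^{(j-1)}+e_3.\tag{12}$$
*Uniformly on $I_1$, we have $u=o_P(1)$, $\gamma=1/g+o_P(1)$, $e_1=o_P(s_n)$, $e_2=o_P(s_nb^{k-1})$ and*
$$|e_3|\le o_P(s_n)+\frac mn|\hat F-F|+\frac Cn\sum_{j<k}|w^{(j)}|.\tag{13}$$
*Right-continuous versions are used in (12) and (13).*

Let $\Omega_n$ be an event, of probability tending to one, on which (11) holds and $\gamma,\hat g$ lie between two fixed positive constants on $I_1$. For $|y-x_0|\le a/2$, $0<r\le a/2$ and $J=[-1,1]$, define the error at scale $r$ by
$$\Phi(r)=\frac{\|u(y+r\,\cdot)\|_{0,J}}{r^k}+\frac{\|(D-m)(y+r\,\cdot)\|_{0,J}}{nr^{2k}}.$$
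With oscillations taken over $[y-r,y+r]$, set
$$\theta=\frac m{nr^{2k}},\qquad\beta=\frac{\operatorname{osc}(F_m-F)}r,\qquad\omega=\frac{\operatorname{osc}(P_n-P)}{r^{k+1}}+\frac{|\nu|}{nr^{2k}}+|e_1|_\infty+\frac{|e_2|_\infty}{r^k},$$
$$N(r)=\begin{cases}(\omega+\theta+\theta\beta)^{1/2}&\text{if }\lambda<\infty,\\ \beta+\min(\omega^{1/2},\omega/\theta)&\text{if }\lambda=\infty.\end{cases}$$
The key step is deterministic.

**Lemma 5.2.** *For every $\kappa>0$ there are constants $\eta\in(0,1)$ and $C$, not depending on $n,y,r$, such that on $\Omega_n$*
$$\Phi(r)+\theta+N(r)\le\eta\quad\Longrightarrow\quad\Phi(r/2)\le\kappa\,\Phi(r)+CN(r).$$

**Lemma 5.3.** $\displaystyle\lim_{A\to\infty}\limsup_n\sup_{|y-x_0|\le a/2}\mathbb P(\Phi(b)>A\epsilon)=0.$

The last lemma compares two solutions of the limit problem.

**Lemma 5.4.** *Let $(S,M,H)$ and $(\tilde S,\tilde M,\tilde H)$ be tight solutions of (9), driven by the same $(W,\Pi)$, with parameters $z$ and $\tilde z\in\{z,0\}$. The measure $d\Gamma=H\,d\tilde M+\tilde H\,dM-2\,d\Pi$ is nonnegative, and almost surely*
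$$\int_{\mathbb R}(S-\tilde S)^2+\Gamma(\mathbb R)\le(z-\tilde z)\,(S-\tilde S)^{(k-1)}(0\pm),\tag{14}$$
*with $0+$ if $z\ge0$ and $0-$ if $z<0$. If $\tilde z=z$, the two solutions coincide almost surely.*

We now pass to the limit. Define
$$S_n(t)=\frac{\alpha\,u(x_0+bt)}{s_nb^{k-1}},\qquad V_n(t)=s_n(D-m)(x_0+bt),$$
$$Z_n(t)=\frac{(\hat F-F)(x_0+bt)}{s_n},\qquad M_n(t)=\frac{\hat F(x_0+bt)}{f_0b},$$
and $w_n=s_nw(x_0+b\,\cdot)=V_n+z\varphi_z-z\hat p$. Let $W_n(t)$, $B_n(t)$ and $\Pi_n(t)$ be the increments between $x_0$ and $x_0+bt$ of
$$\frac{ns_nb^{k-1}}{\alpha g_0}(P_n-P),\qquad\frac{F_m-F}{s_n},\qquad mF_m.$$
By (7), (8) and the classical limit theorems for local empirical processes, $(W_n,\Pi_n)$ converges in law to $(W,\Pi)$ if $\lambda<\infty$. If $\lambda=\infty$, $(W_n,B_n)$ converges to two independent two-sided Brownian motions $(W,B)$.

Lemma 5.3 with $y=x_0+bt$ gives
$$\lim_{A\to\infty}\sup_t\limsup_n\mathbb P\big(\|S_n\|_{0,[t-1,t+1]}+\|V_n\|_{0,[t-1,t+1]}>A\big)=0.\tag{15}$$
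Write $L_r=\sum_j\alpha_jr^{k-j}\partial^j$. In the rest of this step, $O_P$ and $o_P$ are uniform on compact sets of $t$. By (8) and (11),
$$\alpha^{-1}L_bS_n=dZ_n+o_P(1)\,dt,\qquad\alpha^{-1}L_b^*w_n=d\Xi_n,\qquad\Xi_n(t)=\int_0^tS_n-W_n(t)+o_P(1).\tag{16}$$
To replace $\hat g$ by $g_0$ here, we integrate by parts and use that the variation of $\hat g$ on a shrinking neighbourhood of $x_0$ tends to $0$. Indeed $|d\hat g|\le|dq|*d\hat F$, which converges weakly to a measure with no atom at $x_0$. Moreover $dM_n=(f/f_0)\,dt+\epsilon\,dZ_n$, and (6) reads
$$H_n:=\lambda_n+V_n\ge0,\quad H_n\,dM_n=d\Pi_n\qquad\text{if }\lambda<\infty,\tag{17}$$
$$dZ_n=dB_n-V_n\,dM_n\qquad\text{if }\lambda=\infty.\tag{18}$$

By (15), (16) and estimate (27) of the Appendix, $w_n^{(j)}=O_P(1)$ for $j<k$. Thus $(-1)^kw_n^{(k-1)}-\Xi_n$ is constant up to $O_P(b)$. So $V_n+z\varphi_z$ is asymptotically tight for local uniform convergence, with continuous limits.

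Testing the first equation of (16) against a smooth compactly supported $\phi$ gives $\int\phi\,dZ_n=O_P(1)$. Hence $dM_n$ has mass $O_P(1)$ on compact sets, and tends to Lebesgue measure if $\lambda=\infty$. In both regimes it follows that $Z_n-Z_n(0)=O_P(1)$, and then $S_n^{(j)}=O_P(1)$ for $j<k$ by (27). The last term of (13) is $O_P(1/(ns_nb^{k-1}))=O_P(s_nb^k)$. Therefore (12) gives
$$Z_n=S_n^{(k-1)}+o_P(1).\tag{19}$$

*The case $\lambda=\infty$.* By (18) and (19), $(S_n,V_n+z\varphi_z,Z_n,W_n,B_n)$ is asymptotically tight with continuous limits. Every limit satisfies $Z=S^{(k-1)}$ and
$$S^{(k)}=dB-V\,dt,\qquad(-1)^k(V+z\varphi_z)^{(k)}=S\,dt-dW.$$
Eliminating $V$,
$$S+(-1)^kS^{(2k)}=dW+(-1)^k\partial^k(dB+z\varphi_z\,dt).$$
Let $K$ be the exponentially decaying function with Fourier transform $1/(1+\xi^{2k})$. A particular solution is
$$S=K*dW+(-1)^kK^{(k)}*dB+(-1)^{k-1}zK^{(k-1)}.\tag{20}$$
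Let $E_R=\{R\le|t|\le R+1\}$. The homogeneous equation has no imaginary characteristic root, so each of its nonzero solutions has $\mathbb L^2(E_R)$-norm tending to infinity. By (15), every limit thus equals (20).

For $z=0$, (20) is stationary with spectral density $1/[2\pi(1+\xi^{2k})]$. This proves Theorem 3.1(i). Put $\zeta_n(z)=(\hat p-F(x_0))/s_n$, which is $Z_n(0)$ if $z\ge0$ and $Z_n(0-)$ if $z<0$. Since $(-1)^{k-1}K^{(2k-2)}(0)=v_k$, we also get, jointly for all $z\in\mathbb Q$,
$$\zeta_n(z)\xrightarrow{d}\mathcal Z+v_kz,\qquad\mathcal Z\sim\mathcal N(0,v_k).\tag{21}$$

*The case $\lambda<\infty$.* Now $Z_n$ is a nondecreasing function minus a Lipschitz one, so $(S_n,Z_n)$ is tight in $\mathbb L^2_{loc}$. Take a subsequence converging in law, jointly with $(W_n,\Pi_n)$, and a Skorokhod representation. Then $S_n\to S$ in $\mathbb L^2_{loc}$, $dM_n\to dM$ vaguely, $H_n\to H$ locally uniformly, and $Z_n\to Z=S^{(k-1)}$ at continuity points of $Z$. The first three relations of (9) follow, and so does the fourth if $z=0$.

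If $z>0$, then $H(0+)=H(0)+z\ge z$. As $\Pi$ has no point near $0$, (17) shows that $dM_n$ vanishes on some interval $(0,t_0]$ for large $n$. So the jump of $H$ does not affect the passage to the limit in (17), and $Z_n(0)\to Z(0)$. If $z<0$, the same argument applies on $[-t_0,0)$ and gives $Z_n(0-)\to Z(0-)$.

By (15), the limit is a tight solution of (9). Every pair $(k,\lambda)$ arises from a $\beta(1,k)$ model, so tight solutions always exist. Any two of them can be coupled to be conditionally independent given $(W,\Pi)$, and they then coincide by Lemma 5.4. As in Yamada and Watanabe (1971), the tight solution is thus a measurable function of $(W,\Pi)$, and its law is unique.

For $z=0$, translates of tight solutions are tight solutions, so $Z^0$ is stationary. In particular it has no fixed discontinuity. This proves Theorem 3.1(ii) and shows that, jointly for all $z\in\mathbb Q$,
$$\zeta_n(z)\xrightarrow{d}\zeta(z).\tag{22}$$
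Finally, $Z^0(t)-Z^0(0)\ge-t$ for $t>0$. If $Z^0$ were Gaussian, these increments would be constant, hence zero by stationarity. Then $dM=dt$, so $H=0$ and $dW=S\,dt$, which is impossible. □

*5.3.2. Proof of Lemma 5.1.* Let $d\mu=dy-dP_n/\hat g$ and $\check q(x)=q(-x)$, so that $w=n\,\check q*d\mu$.

**Case I.** There is $L$ with $\alpha_0=1$ such that $Lq=\delta_0$. Hence $L\hat g=d\hat F$ and $L^*w=n\,d\mu$. Equations (11) and (12) hold with $u=\hat g-g$, $\gamma=1/\hat g$, $e_1=e_2=0$ and $e_3=\hat P-P$.

Lagrange's identity gives $\hat g\,L^*w-w\,L\hat g=d\mathcal B$, where $\mathcal B$ is a linear combination of the products $\hat g^{(i)}w^{(j)}$ with $i+j<k$. For $k\ge2$, each product has a continuous factor. For $k=1$, one factor is left-continuous and the other is right-continuous. So the product rule applies. By (5) and (6),
$$d\mathcal B=n\,d(\hat P-P_n)+m\,d(\hat F-F_m)+\nu(\hat p-\varphi)\,d\hat F.$$
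For $i<k$, the functions $\hat g^{(i)}$ are bounded by a constant and vanish at $-\infty$, while the $w^{(j)}$ are bounded for each sample. We integrate from $-\infty$ and divide by $n$. This gives (13), because $P_n-P$, $(m/n)(F_m-F)$ and $\nu/n$ are $O_P(n^{-1/2})=o_P(s_n)$.

**Case II.** *Step 1: a global bound.* Let $\Delta_n^2=n^{\iota-1/2}$. By (7), (8), $k\ge2$ and the condition on $\tau$, we can fix $\iota>0$ so small that
$$\Delta_n=o(s_n),\qquad\Delta_n^2=o(s_nb^{k-1}).$$
By the moment assumption, all the $\log Y_i$ lie in $[-n^\iota,n^\iota]$ with probability tending to one.

We use a bracketing argument as in Wong and Shen (1995). As $k\ge2$, the functions $g_G$ are uniformly bounded and Lipschitz. So there are at most $\exp(Cn\Delta_n^2)$ nonnegative functions $\bar g$, vanishing off this interval and with $\int\bar g\le1+2\Delta_n^2$, such that every $g_G$ satisfies $g_G\le\bar g\le g_G+n^{-1/2}$ on the interval for one of them. With $d^2(\bar g,g)=\int(\sqrt{\bar g}-\sqrt g)^2$,
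$$\mathbb E\exp\Big(\frac n2\int\log\frac{\bar g}g\,dP_n\Big)=\Big(\int\sqrt{\bar gg}\Big)^n\le\exp\Big(n\Delta_n^2-\frac n2d^2(\bar g,g)\Big).$$
By Markov's inequality and a union bound, with probability tending to one, the function $\bar g$ attached to $\hat g$ satisfies $\int\log(\hat g/g)\,dP_n+d^2(\bar g,g)\le C\Delta_n^2$. Let $\Upsilon(t)=t-1-\log t\ge0$. Since $m+|\nu|=o(\sqrt n)$, (10) turns this into
$$\frac1n\int D\,dF+\int\Upsilon(g/\hat g)\,dP_n+d^2(\bar g,g)\le C\Delta_n^2.$$
The three terms are nonnegative. Using $|t-1|\le C(\Upsilon^{1/2}+\Upsilon)(t)$ and $\int|\hat g-g|=2\int(g-\hat g)_+$, we obtain
$$\frac1n\int_I|w|=O_P(\Delta_n^2),\qquad\int\Big|1-\frac g{\hat g}\Big|\,dP_n+\int|\hat g-g|=O_P(\Delta_n).\tag{23}$$

*Step 2: an approximate inverse.* Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $[-a,a]$. Put $\mathcal E_j=\chi(x)x_+^{j-1}/(j-1)!$ for $j\ge1$, and $\mathcal E_{-j}=\delta_0^{(j)}$ for $j\ge0$. Then $\mathcal E_i*\mathcal E_j-\mathcal E_{i+j}$ is smooth. If $c_j$ is the jump of $q^{(j-1)}$ at $0$, then $q-\sum_{j=k}^lc_j\mathcal E_j$ is $C^{l-1}$ for every $l\geq k$.

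Write the formal inverse of the series $\sum_{j\ge k}c_jT^j$ as $\sum_{j\ge-k}d_jT^j$, so that $d_{-k}=\alpha$. Then $\sum_{j=-k}^2d_j\mathcal E_j=L\delta_0+\sigma$, where $L$ has the required form and $\sigma$ is bounded and supported in $[0,a]$. By construction,
$$Lq+\sigma*q=\delta_0+\rho,\qquad\rho\in C^{k+1}(\mathbb R).\tag{24}$$
For $j\le k+1$ we have $|\rho^{(j)}(y)|\le C\int_{y-3a}^{y+3a}q$. This follows from (3) if $|y|>2a$, and from $\int_{-a}^aq>0$ otherwise. By (4), $|\rho^{(j)}(y-x)|\le Cg(y)$ for $x\in I_1$.

The measure $(1-\partial)^kq$ is a nonzero multiple of $\delta_0$ plus an integrable function, and its Fourier transform has no zero. By Wiener's lemma, it has a convolution inverse $\Theta$ which is a finite measure. Thus $\rho=\varrho*q$, where $\varrho=\Theta*(1-\partial)^k\rho$ is bounded and integrable.

*Step 3: the equations.* Reflecting (24) and convolving with $n\,d\mu$ gives
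$$L^*w=n\,d\mu+(ne-\check\sigma*w)\,dx,\qquad e(x)=\int\rho(y-x)\,d\mu(y).$$
For $x\in I_1$, put $\phi_x=\rho(\cdot-x)/g$, with $0/0=0$. Then
$$e(x)=\int\phi_x\,d(P-P_n)+\int\phi_x\,(1-g/\hat g)\,dP_n.$$
The derivatives of $\phi_x$ in $x$ up to order $k+1$ are bounded. A variance bound and (23) give $\|e\|_{k+1,I_1}=O_P(\Delta_n)$. So $e$ and its first $k$ derivatives are uniformly $O_P(\Delta_n)$. The same holds for $u_0=ge/(1+e)$, since $g$ has $k$ bounded derivatives on $I_1$. The second equation in (11) holds with
$$u=\hat g-g+u_0,\qquad\gamma=(1+e)/\hat g,\qquad e_2=-\check\sigma*w/n=O_P(\Delta_n^2).$$
Finally, (24) reads $Lq=\delta_0+(\varrho-\sigma)*q$. Convolving with $d(\hat F-F)$ and with $\hat F-F$ gives the first equation in (11) and (12), with
$$e_1=Lu_0+(\varrho-\sigma)*(\hat g-g),$$
$$e_3=\alpha_0(\hat P-P)-(\varrho-\sigma)*(\hat P-P)-\sum_{j\ge1}\alpha_ju_0^{(j-1)}.$$
Both are $O_P(\Delta_n)$ by (23). □

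*5.3.3. Proof of Lemma 5.2.* All functions are evaluated at $y+rt$, $t\in J$. Set $J_s=[-s,s]$ and
$$S=\frac u{r^k},\qquad V=\frac{D-m}{nr^{2k}},\qquad\hat M=\frac{\hat F}r,\qquad M=\frac{F_m}r,$$
$$dZ=d\hat M-f\,dt,\qquad dB=dM-f\,dt.$$
Put $N=N(r)$ and $\Psi=\Phi(r)+\omega$. The hypothesis implies $\omega\le N$, $\theta\beta\le N$ and $\theta+\Psi\le\eta$. By (6),
$$V\ge-\theta,\qquad V\,d\hat M=\theta\,(dM-d\hat M)=\theta\,(dB-dZ).\tag{25}$$

By (11), $L_rS=dZ+e_1\,dt$, and $V=V_0+V_1$ with $L_r^*V_1=\gamma S$. Here $V_0$ consists of the multiplier term in (5) and of the solution, with zero initial data, generated by the terms $e_2$ and $d(P_n-P)/\hat g$ of (11). Since $1/\hat g$ has bounded variation, (27) gives $|V_0|_\infty\le C\omega$. When $k=1$ this also holds at the jumps of $w$, where $w$ equals a one-sided limit. By (28),
$$\|V_1\|_{k,J}+|V|_\infty\le C\Psi.$$
For $\phi$ compactly supported in $(-1,1)$, integration by parts gives
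$$\int\phi\,dZ=\int(S\,L_r^*\phi-e_1\phi)\,dt,\qquad\Big|\int\phi\,dZ\Big|\le C\Psi\|\phi\|_{k,J},\qquad\Big|\int\phi\,dB\Big|\le C\beta\|\phi\|_{1,J}.$$
In particular, $d\hat M$ has mass at most $C$ on $J_{7/8}$.

*Step 1: $V_1$ is small.* Let $\chi\geq0$ be smooth, equal to $1$ on $J_{3/4}$ and supported in $J_{7/8}$. Take $\phi=\chi V_1$. By (25),
$$\int\chi V_1^2f\,dt=\theta\int\phi\,(dB-dZ)-\int\phi V_0\,d\hat M-\int\phi V_1\,dZ.$$
The Sobolev space of order $k$ on $J$ is an algebra, so $\|\phi V_1\|_{k,J}\le C\Psi^2$. The right-hand side is therefore at most
$$C(\theta\beta\Psi+\theta\Psi^2+\omega\Psi+\Psi^3)\le C(\eta\Psi^2+N\Psi).$$
As $f$ is bounded below, the interpolation inequality (29) shows that for every $\varsigma\in(0,1)$, if $\eta$ is small enough,
$$\|V_1\|_{k-1,J_{3/4}}\le\varsigma\Psi+C_\varsigma N.\tag{26}$$

*Step 2: $S$ is small.* Now let $\chi\geq0$ be equal to $1$ on $J_{1/2}$ and supported in $J_{3/4}$. By Leibniz's formula,
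$$\int\chi\gamma S^2\,dt\le\int\chi V_1\,dZ+C\Psi\|V_1\|_{k-1,J_{3/4}}.$$
If $\lambda<\infty$, we use $V\,d\hat M\le\theta\,dM$ and $-V\le\theta$ to get
$$\int\chi V_1\,dZ=\int\chi V\,d\hat M-\int\chi Vf\,dt-\int\chi V_0\,dZ\le C(\theta+\theta\beta+\omega)=CN^2.$$
If $\lambda=\infty$, then $d\hat M-dM=-\theta^{-1}V\,d\hat M$ by (25). So $V(d\hat M-dM)\le0$, and the total variation of $\hat M-M$ on $J_{3/4}$ is at most $C\min(1,\Psi/\theta)$. Therefore
$$\int\chi V_1\,dZ\le\int\chi V_1\,dB-\int\chi V_0\,(d\hat M-dM)\le C\beta\Psi+C\omega\min(1,\Psi/\theta)\le C(N\Psi+N^2).$$
In both regimes, (26) yields
$$\|S\|_{0,J_{1/2}}+\|V\|_{0,J_{1/2}}\le C\sqrt\varsigma\,\Psi+C_\varsigma N,$$
with $C$ independent of $\varsigma$. By a change of scale, $\Phi(r/2)$ is at most $2^{2k+1/2}$ times the left-hand side. It remains to choose $\varsigma$ small. □

*5.3.4. Proof of Lemma 5.3.* Let $j^*$ be the largest integer with $2^{j^*}b\le a/2$. An index $j\in\{0,\dots,j^*\}$ refers to the scale $r=2^jb$. We have $\theta_j\le C2^{-2kj}$, and $\theta_j\asymp2^{-2kj}$ if $\lambda=\infty$.

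By (30), the first term of $\omega_j$ has second moment at most $C\epsilon^22^{-(2k+1)j}$. The other three terms are $O_P(\epsilon)2^{-j}$, uniformly in $j$ and $y$, by (8) and Lemma 5.1. Again by (30), $\mathbb E(\theta_j\beta_j)^2\le C2^{-(4k+1)j}$, and $\mathbb E\beta_j^2\le C\epsilon^22^{-j}$ if $\lambda=\infty$. Summing over $j$, we find a variable $T$, bounded in probability uniformly in $y$, such that for all $j$
$$\omega_j\le T\epsilon2^{-j},\qquad\theta_j\beta_j\le T2^{-j},\qquad\text{and, if }\lambda=\infty,\quad\beta_j\le T\epsilon2^{-j/4}.$$
After enlarging $T$, we get in both regimes
$$\theta_j+N_j\le T2^{-j/4},\qquad N_j\le T\epsilon\,2^{2kj}.$$

Since $b=O(n^{-c})$ and $\epsilon\gtrsim n^{-1/2}$, we can fix $l\ge2k+1$ with $b^l=O(\epsilon)$. Let $\eta$ and $C$ be given by Lemma 5.2 for $\kappa=2^{-l}$. By Proposition 2.2 and Lemma 5.1, $\Phi_{j^*}\to0$ in probability, uniformly in $y$.

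Fix $T_0$ and work on $\Omega_n\cap\{T\le T_0,\ \Phi_{j^*}\le\eta/2\}$. Choose $j_0$ with $(1+C)T_02^{-j_0/4}\le\eta/4$. By downward induction, $\Phi_j\le\eta/2$ and $\Phi_{j-1}\le2^{-l}\Phi_j+CN_j$ for $j_0<j\le j^*$. Hence
$$\Phi_{j_0}\le2^{-l(j^*-j_0)}+CT_0\,\epsilon\sum_{j>j_0}2^{-l(j-j_0-1)}2^{2kj}\le C(T_0)\,\epsilon.$$
We conclude with $\Phi_0\le2^{(2k+1/2)j_0}\Phi_{j_0}$. □

*5.3.5. Proof of Lemma 5.4.* At a point of $\Pi$, the mass of $\Gamma$ is $H/\tilde H+\tilde H/H-2\ge0$. Off these points, $\Gamma$ is clearly nonnegative. Set $\bar S=S-\tilde S$, $\bar M=M-\tilde M$ and $\bar H=H-\tilde H+(z-\tilde z)\varphi_z$. By (9),
$$\bar S^{(k)}=d\bar M,\qquad(-1)^k\bar H^{(k)}=\bar S,\qquad(H-\tilde H)\,d\bar M=-d\Gamma.$$
For an integer $R\ge1$, let $\chi\geq0$ be equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$, with derivatives bounded independently of $R$. Let $A_R$ be $1+|z|$ plus the sum of the $\mathbb L^2(E_R)$-norms of $S,\tilde S,H,\tilde H$. We compute $\int\chi\bar H\,d\bar M$ in two ways. Integration by parts and (28) give
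$$\int\chi\bar H\,d\bar M=\int\chi\bar S^2+O(A_R\|\bar S\|_{0,E_R}),$$
while the definition of $\bar H$ gives
$$\int\chi\bar H\,d\bar M=-\int\chi\,d\Gamma+(z-\tilde z)\big[\bar S^{(k-1)}(0\pm)+O(\|\bar S\|_{0,E_R})\big].$$
By tightness and Fatou's lemma, almost surely $A_R$ stays bounded along some sequence $R\to\infty$. Along this sequence, we first get $\bar S\in\mathbb L^2(\mathbb R)$. Then $\|\bar S\|_{0,E_R}\to0$, and (14) follows.

If $\tilde z=z$, then $\bar S=0$ and $\bar M=0$. So $\bar H$ is a polynomial, and it is constant because $\liminf A_R<\infty$. We have $\bar H\,dM=0$. Moreover $M\ne0$, since otherwise $S$ would be a polynomial of degree $k$, again contradicting $\liminf A_R<\infty$. Hence $\bar H=0$. □

**5.4. Proof of Theorem 3.2.** Consider the convex function
$$\Lambda_n(z)=\sup_G\Big\{\ell(G)+\frac z{s_n}\big(G(x_0)-F(x_0)\big)\Big\}-\sup_G\ell(G).$$
The profile $p\mapsto\sup_{G(x_0)=p}\ell(G)$ is concave and finite on $(0,1)$, so it has a supergradient at $F(x_0)\in(0,1)$. Therefore
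$$R_n(F(x_0))=-2\min_z\Lambda_n(z).$$
Almost surely no observation has logarithm $x_0$. An atom of $G$ at $x_0$ can then be moved slightly to either side with an arbitrarily small change in $\ell$. So $\Lambda_n$ is unchanged if $G(x_0)$ is replaced by $G(x_0-)$. It follows that $\zeta_n(z)$ is a subgradient of $\Lambda_n$ at $z$. In particular, $\zeta_n$ and its limit are nondecreasing.

Take a Skorokhod representation of (21) or (22). Since $\Lambda_n(0)=0$, the functions $\Lambda_n$ converge locally uniformly to the primitive of the limit of $\zeta_n$. The minima converge too, provided that this limit takes both signs. If $\lambda=\infty$, it does, and
$$-2\min_z\big(z\mathcal Z+v_kz^2/2\big)=\mathcal Z^2/v_k\sim\chi_1^2.$$

For $\lambda<\infty$, it remains to prove that $\zeta(z)\to\pm\infty$. Index the solutions of (9) by $z$. By stationarity, $M^0(0,t]=t+Z^0(t)-Z^0(0)\to\infty$ in probability, hence almost surely. Suppose that, for some realization, $\zeta(z)-\zeta(0)\le A$ for all integers $z\ge1$. On $(0,\infty)$, set $Q_z=(H^z-H^0)/z$. By (9) and (14),
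$$\int_0^\infty(Q_z^{(k)})^2\le\frac Az,\qquad Q_z\ge-\frac{H^0}z,\qquad Q_z(0+)\ge1-\frac{H^0(0)}z,$$
$$\int_{(0,t]}Q_z\,dM^0\le A+\frac{2\Pi(0,t]}z\qquad(t>0).$$
Divide $Q_z$ by $\sup_{(0,1]}|Q_z|\ge1-o(1)$. Along a subsequence, the result converges uniformly on bounded sets to a nonzero polynomial $Q$, nonnegative on $(0,\infty)$, with $\int_{(0,\infty)}Q\,dM^0\le A$. This contradicts $M^0(0,\infty)=\infty$. For $z\to-\infty$, the same argument applies on $(-\infty,0)$, since $H^z(0-)\ge|z|$. □

**5.5. Proof of Theorem 3.3.** Let $\psi$ be smooth with compact support and $\psi^{(k-1)}(0)\ne0$. Put $\psi_b=\psi((\cdot-x_0)/b)$ and
$$F_\vartheta=F+\vartheta s_nb^{k-1}\psi_b^{(k-1)},\qquad\text{so that}\qquad F_\vartheta(x_0)-F(x_0)=\vartheta s_n\psi^{(k-1)}(0).$$
The density changes by $O(\vartheta\epsilon)$. For large $n$, $F_\vartheta$ thus belongs to $\mathcal F_\eta$ if $\vartheta$ is small, and for every fixed $\vartheta$ if $\lambda=\infty$. The distributional derivative $q^{(k)}$ is $\delta_0/\alpha$ plus the ordinary derivative, so (3) and (4) give
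$$g_{F_\vartheta}-g=\vartheta s_nb^{k-1}\big(\psi_b/\alpha+O(b)\,g\big).$$
By (8), the Fisher information of the censored sample at $\vartheta=0$ tends to $\int\psi^2$. That of the direct sample is $(1+o(1))\,mf_0b\,\epsilon^2\int(\psi^{(k)})^2$. Here $mf_0b\,\epsilon^2$ equals $\lambda_n$ if $\lambda<\infty$, and $1$ if $\lambda=\infty$.

The densities are affine in $\vartheta$. So the Kullback divergence between the laws of the data under $F_\vartheta$ and $F$ is at most $\vartheta^2$ times the total information, and is bounded. The first claim follows from the two-point bound (Tsybakov (2009), Theorem 2.2).

If $\lambda=\infty$, the individual scores tend to $0$ uniformly. The family is then locally asymptotically normal, with information $\int[\psi^2+(\psi^{(k)})^2]$. The Hájek–Le Cam theorem (van der Vaart and Wellner (1996), Section 3.11) bounds the local minimax risk from below by the risk of a centred normal variable with variance
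$$\psi^{(k-1)}(0)^2\Big/\int\big[\psi^2+(\psi^{(k)})^2\big].$$
By Plancherel's formula and the Cauchy–Schwarz inequality, the supremum of this ratio over the Sobolev space of order $k$ is $v_k$. Smooth compactly supported functions are dense in this space, which ends the proof. □

## 6. Appendix

**6.1. Case I implies (A2).** We have $Lq=\delta_0$ for an operator $L$ of order $k$ with constant coefficients. So $q$ solves $Lq=0$ on each open half-line, and its first jump at $0$ is that of $q^{(k-1)}$, equal to $1/\alpha_k$. The solutions of the homogeneous equation form a finite-dimensional translation-invariant space, on which all norms are equivalent. This gives (3), using $[y,y+\eta]$ for $y>0$ and $[y-\eta,y]$ for $y<0$. Finally, the reciprocal of a polynomial has no zero.

**6.2. Standard estimates.** Let $J$ be a fixed compact interval, $0<r\le1$, and $\mathcal L=L_r$ or $L_r^*$. If $\mathcal L\phi=d\Xi$ on $J$, with $\Xi$ of bounded variation, then
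$$\max_{j<k}|\phi^{(j)}|_\infty\le C\big(\|\phi\|_{0,J}+|\Xi|_\infty\big).\tag{27}$$
The term $\|\phi\|_{0,J}$ can be omitted for the solution with zero initial data. If $\mathcal L\phi\in\mathbb L^2(J)$, then
$$\|\phi\|_{k,J}\le C\big(\|\phi\|_{0,J}+\|\mathcal L\phi\|_{0,J}\big).\tag{28}$$
Both follow from the variation of constants formula, with one integration by parts for (27), and from the equivalence of norms on the kernel of $\mathcal L$. The constants are uniform in $r$, because the leading coefficient is fixed and the others stay in a compact set. We also use the interpolation inequality
$$\|\phi\|_{k-1,J}\le\varsigma\|\phi\|_{k,J}+C_\varsigma\|\phi\|_{0,J},\qquad\varsigma>0.\tag{29}$$
Lastly, let $G_l$ be the empirical distribution function of $l$ observations from $G$. For any interval $J$,
$$\mathbb E\big[\operatorname{osc}_J(G_l-G)\big]^2\le C\,G(J)/l.\tag{30}$$
To see this, condition on the number of observations in $J$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality.
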